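# Simultaneous and adaptive estimation of Gaussian covariance matrices under all unitarily invariant norms

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** primary 62H12; secondary 62C20, 62F12

**Keywords:** Adaptive minimax; Aggregation; Covariance matrix; Decay function; Ky Fan norm; Unitarily invariant norm

## Abstract

Xue and Zou (2013) found two decay functions for which one tapering estimator of a bandable covariance matrix is rate optimal under both the spectral and Frobenius norms. They also asked for a minimax procedure that needs no specific knowledge of the parameter space. We show that simultaneous and adaptive estimation are general phenomena that do not depend on bandability.

Consider Gaussian data in dimension $p$, with $\log p\le n\le p^a$. Take any space of covariance matrices with eigenvalues at most one that contains the diagonal ones and is closed under averaging with the identity. We prove that one estimator, using $n$ observations and an arbitrarily small fixed fraction more, is within a constant factor of the $n$-observation minimax risk under every unitarily invariant norm at once. Over $K$ such spaces the same holds with an extra factor $1+\log K/\log p$, which cannot be improved in general. This gives adaptation to every decay function on the line, and on any connected graph up to a dilation of the decay function by two. Unitary invariance cannot be dropped. The proof requires no knowledge of the minimax rates, and the general estimator is not claimed to be computationally efficient.

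## 1. Introduction

A covariance matrix whose dimension exceeds the sample size can be estimated well only by exploiting structure. Banding [5], thresholding [4,11] and tapering [10] are the standard tools. Their minimax theory has mostly been developed for one parameter space and one loss at a time.

Let $X_1,X_2,\dots$ be independent $N_p(0,\Sigma)$ vectors, where $p\ge2$ and $\Sigma$ belongs to
$$\mathcal C=\{\Sigma:\ 0\preceq\Sigma\preceq I\}.$$
Any other known bound on the largest eigenvalue is handled by rescaling, and an unknown mean costs one observation.

Write $s_1(M)\ge s_2(M)\ge\cdots$ for the singular values of $M$, with $s_i=0$ for $i>p$. A matrix norm $\nu$ is *unitarily invariant* if it depends only on the singular values. Examples are the spectral norm $\|\cdot\|_2$, the Frobenius norm $\|\cdot\|_F$, the other Schatten norms, and the Ky Fan norms $\|M\|_{(m)}=\sum_{i\le m}s_i(M)$. The minimax risk over a nonempty $\mathcal F\subseteq\mathcal C$ is
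$$R_n(\mathcal F,\nu)=\inf_{\widehat\Sigma}\sup_{\Sigma\in\mathcal F}\mathbb E\,\nu^2\big(\widehat\Sigma(X_1,\dots,X_n)-\Sigma\big).$$

Cai, Zhang and Zhou [10] studied the space
$$\mathcal F_\alpha=\{\Sigma\in\mathcal C:\ |\sigma_{ij}|\le|i-j|^{-\alpha-1}\text{ for }i\ne j\}.$$
The best tapering bandwidth has order $n^{1/(2\alpha+1)}$ under the spectral norm and $n^{1/(2\alpha+2)}$ under the Frobenius norm. They concluded that the two losses call for different procedures.

Xue and Zou [17] replaced the polynomial by a general integrable decay function $h$. Under two regularity conditions they obtained the spectral and Frobenius rates
$$\min_k\Big\{\frac kn+\Big(\int_{k/2}^\infty h\Big)^2\Big\}+\frac{\log p}{n},\qquad p\,\min_k\Big\{\frac kn+\int_{k/2}^\infty h^2\Big\}. \tag{1}$$
For $h(t)=\rho^t$ and $h(t)=e^{-\gamma\sqrt t}$, one bandwidth serves both norms. When $\log p$ grows like a power of $n$, a spectrally optimal bandwidth can also be chosen without knowing $\rho$ or $\gamma$. They left open the problem of adaptation without specific knowledge of the parameter space.

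Related results concern particular spaces. Cai and Yuan [9] adapt to $\alpha$ under the spectral norm by block thresholding, and [19] does so by bandwidth selection. Convex banding [6] is adaptive up to logarithmic factors. General decay has been studied for covariance operators [2], where adaptation is left open, and for tensor data [16]. Ma and Wu [14] treat all unitarily invariant norms in several specific models, including unstructured covariance estimation.

We address both questions for general parameter spaces. We assume $\log p\le n\le p^a$, that the space contains the well-conditioned diagonal matrices, and that it is closed under averaging with $I$. The estimator may use a small fixed fraction of observations beyond $n$, and it is compared with $R_n$. The findings are as follows.

- *Simultaneous estimation.* Over every such space, one estimator is within a constant factor of $R_n$ under all unitarily invariant norms. The space need not be convex, and its minimax rates need not be known.
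- *Adaptive estimation.* Adapting to $K$ such spaces, still under all these norms, costs a factor $1+\log K/\log p$. Adaptation to polynomially many spaces therefore costs only a constant, however unrelated they are.
- *Limits.* This factor is sharp. If arbitrary norms are admitted, simultaneous estimation fails by a power of $p$, already on $\mathcal F_\alpha$.

## 2. A general minimax theorem

Fix $a\ge1$ and assume throughout that $\log p\le n\le p^a$. The letters $c,C$ denote positive absolute constants, and $C_a$ depends only on $a$. Put
$$n_+=n+2\lceil n/a\rceil\le 3n,\qquad Z=\operatorname{diag}(1,2^{-1/2},\dots,p^{-1/2}).$$
Then $\|Z\|_2=1$ and $\|Z\|_F^2\le1+\log p$. Unless stated otherwise, $\nu$ ranges over all unitarily invariant norms. We use two conditions on $\mathcal F\subseteq\mathcal C$.

**S1.** If $\Sigma\in\mathcal F$, then $(\Sigma+I)/2\in\mathcal F$.

**S2.** $\mathcal F$ contains every diagonal matrix with diagonal entries in $[1/2,1]$.

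**Theorem 1.** *Let $\mathcal F_1,\dots,\mathcal F_K\subseteq\mathcal C$ be nonempty and satisfy S1. There is an estimator $\widehat\Sigma$ based on $n_+$ observations such that, for every $k$,*
$$\sup_{\Sigma\in\mathcal F_k}\mathbb E\sup_\nu\frac{\nu^2(\widehat\Sigma-\Sigma)}{R_n(\mathcal F_k,\nu)+\nu^2(Z)\log(pK)/n}\le C_a. \tag{2}$$
*If $\mathcal F_k$ also satisfies S2, then*
$$\sup_{\Sigma\in\mathcal F_k}\mathbb E\sup_\nu\frac{\nu^2(\widehat\Sigma-\Sigma)}{R_n(\mathcal F_k,\nu)}\le C_a\Big(1+\frac{\log K}{\log p}\Big). \tag{3}$$

**Remark 1.** The benchmark uses $n$ observations and the estimator uses $n_+$. For $K\le p^a$, (3) gives minimax rate optimality at equal sample sizes for every space and norm for which $R_n/R_{3n}$ is bounded. This covers the rates in (1). We do not prove that this ratio is bounded for every space.

Theorem 1 follows from three lemmas and an oracle inequality, all proved in the Appendix. The first lemma is the only lower bound needed.

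**Lemma 1.** *Let $\mathcal F$ satisfy S2, and let $P$ be an orthogonal projection of rank $\lfloor\sqrt p\rfloor$. For every $\nu$,*
$$R_n(\mathcal F,\nu)\ge c\,\nu^2(P)\frac{\log p}{n}\ge\frac c{16}\,\nu^2(Z)\frac{\log p}{n}.$$
*In particular, $\nu^2(I)\le Cnp\,R_n(\mathcal F,\nu)$.*

The second reduces all unitarily invariant norms to a short list.

**Lemma 2.** *There is a family $\mathcal N$ of at most $2p$ unitarily invariant norms with the following property. For every $\nu$ and every matrix $M$, there are $\Lambda\in\mathcal N$ and $b>0$ such that $b\Lambda\le\nu$ on all matrices and $\nu(M)\le16\,b\Lambda(M)$.*

A minimax estimator may fail with constant probability, which is too often for a union bound over $\mathcal N$. Repeating it on independent subsamples would multiply the sample size by $\log p$. We instead rerun it on the same sample with added artificial noise.

**Lemma 3.** *Let $\mathcal F$ satisfy S1, let $r>R_n^{1/2}(\mathcal F,\nu)$, and let $0<\delta<1$. From $n$ observations and auxiliary randomness one can form $\lceil6^4\delta^{-5}\rceil$ symmetric matrices $A_l$ such that, for every $\Sigma\in\mathcal F$,*
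$$\mathbb P\Big\{\min_l\nu(A_l-\Sigma)\le3r\Big\}\ge1-2\delta.$$

Different members of the resulting lists are good for different norms, so selecting one member is not enough. The next result merges them without knowing their errors. It holds for every sample size.

**Theorem 2.** *Let $A_1,\dots,A_L$ be fixed symmetric matrices, let $n\ge1$ and $0<\delta<1$, and put $u=\log(24np^2L^2/\delta)$. There is a $\mathcal C$-valued estimator based on $2n$ observations such that, for every $\Sigma\in\mathcal C$, with probability at least $1-\delta$,*
$$\nu(\widehat\Sigma-\Sigma)\le18\min_l\nu(A_l-\Sigma)+50\sqrt{u/n}\;\nu(Z)\quad\text{for all }\nu. \tag{4}$$

**Proof of Theorem 1.** Let $D_k(\nu)$ be the denominator in (2), and put $\delta=1/(np^2)$. For each $k$ and each $\Lambda\in\mathcal N$, apply Lemma 3 to the first $n$ observations with $r^2=D_k(\Lambda)$. The combined list has length $L$ with $\log L\le C_a\log(pK)$. Conditionally on this list, apply Theorem 2 to the remaining $2\lceil n/a\rceil$ observations.

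Fix $k$ and $\Sigma\in\mathcal F_k$. Outside an event of probability at most $(4p+1)\delta\le5/(np)$,
$$\Lambda^2(\widehat\Sigma-\Sigma)\le C_aD_k(\Lambda)\quad\text{for all }\Lambda\in\mathcal N.$$
On the exceptional event we still have $\|\widehat\Sigma-\Sigma\|_2\le1$, so
$$\Lambda^2(\widehat\Sigma-\Sigma)\le\Lambda^2(I)\le p\Lambda^2(Z)\le2npD_k(\Lambda).$$
Hence $\mathbb E\max_{\Lambda\in\mathcal N}\Lambda^2(\widehat\Sigma-\Sigma)/D_k(\Lambda)\le C_a$.

If $b\Lambda\le\nu$, then $b^2D_k(\Lambda)\le D_k(\nu)$. Lemma 2 therefore gives, for every $M$,
$$\sup_\nu\frac{\nu^2(M)}{D_k(\nu)}\le256\max_{\Lambda\in\mathcal N}\frac{\Lambda^2(M)}{D_k(\Lambda)}.$$
This proves (2), and (3) follows from Lemma 1. The losses are convex, so the auxiliary randomness can be averaged out. □

**Remark 2.** Several ingredients have precedents. Reductions of symmetric norms to polynomially many ordered norms are used in combinatorial optimization [12]. The mechanism of Lemma 3 is that of the blowing-up method [1] and of reverse hypercontractivity [7]. The first step in the proof of Theorem 2 is the minimum distance method of Yatracos [18]. Its second step adapts a separation argument of Bousquet, Kane and Moran [8], developed for density estimation under a single metric.

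## 3. Consequences for general parameter spaces

### 3.1. Simultaneous estimation

For a known space and a fixed number of norms $\nu_j$, simultaneous estimation is elementary. Take nearly minimax estimators $\widehat\Sigma_j$ and minimize $\max_j\nu_j^2(M-\widehat\Sigma_j)/R_n(\mathcal F,\nu_j)$ over $M$. The resulting guarantee loses a factor proportional to the number of norms, and the method needs the risks of the true space. Theorem 1 removes both restrictions.

**Example 1.** Let $\mathcal O$ be any set of matrices that contains $0$ and is closed under multiplication by $1/2$. The space of all $\Sigma\in\mathcal C$ whose off-diagonal part lies in $\mathcal O$ satisfies S1 and S2. This includes:

- bandable matrices with any decay function, in a known or unknown ordering;
- matrices with sparse off-diagonal rows, as in [4,11];
- matrices with prescribed bounds on the norms of their off-diagonal blocks.

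**Example 2.** The factor model space, consisting of those $\Sigma\in\mathcal C$ that are a nonnegative diagonal matrix plus a positive semidefinite matrix of rank at most $r$, satisfies S1 and S2. Both conditions are preserved by unions and intersections.

By (3) with $K=1$, each of these spaces has one estimator that serves all unitarily invariant norms.

Theorem 2 also applies directly to any estimators $\widehat\Sigma_1,\dots,\widehat\Sigma_L$ computed from the first $n$ observations. Take $\delta=1/(np)$ and use $\nu^2(I)\le p\nu^2(Z)$. We obtain one estimator, based on $n_+$ observations, such that for all $\Sigma\in\mathcal C$ and all $\nu$,
$$\mathbb E\,\nu^2(\widehat\Sigma-\Sigma)\le C\min_l\mathbb E\,\nu^2(\widehat\Sigma_l-\Sigma)+C_a\,\nu^2(Z)\frac{\log(pL)}n. \tag{5}$$
The construction takes $O(L^2)$ eigendecompositions and $O(p\log(2n))$ semidefinite programs. With the tapering estimators of bandwidths $1,\dots,2p$ as candidates, (5) and [17, Lemma 2] give an explicit estimator that attains both rates in (1) without knowing $h$.

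Spaces defined through the precision matrix may violate S1. For the most common norms that condition is unnecessary.

**Corollary 1.** *Let $K\le p^a$, and let $\mathcal F_1,\dots,\mathcal F_K\subseteq\mathcal C$ satisfy S2. One estimator based on $n_+$ observations satisfies*
$$\sup_{\Sigma\in\mathcal F_k}\mathbb E\,\nu^2(\widehat\Sigma-\Sigma)\le C_aR_n(\mathcal F_k,\nu)$$
*for every $k$ and every Schatten or Ky Fan norm $\nu$.*

**Proof.** Every Schatten norm is within a factor $p^{1/p}\le2$ of one whose reciprocal index lies in $\{0,1/p,\dots,1\}$. For each $k$, take a nearly minimax estimator for each of these norms and each of the $p$ Ky Fan norms. Apply (5) and Lemma 1. □

### 3.2. Adaptive estimation

Take any countable collection of sequences of spaces satisfying S1 and S2, and apply Theorem 1 in dimension $p$ to the first $p$ of them. The resulting procedure satisfies (3) with a constant right side along each sequence, for all large $p$. It need not be told whether the matrix is bandable, sparse or of factor type.

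The uncountable family of all decay functions can also be handled, in any geometry. Let $d(i,j)$ be a known symmetric function with $1\le d(i,j)\le p^a$ for $i\ne j$, such as the distance in a connected graph. Fix $q\in[1,\infty]$. For a nonincreasing $h:[1,\infty)\to[0,\infty)$, define
$$\mathcal H(h)=\Big\{\Sigma\in\mathcal C:\ \big\|(\sigma_{ij})_{j\ne i,\ d(i,j)\ge t}\big\|_{\ell_q}\le h(t)\ \text{ for all }i\text{ and }t\ge1\Big\}.$$
For $d(i,j)=|i-j|$, the choice $q=\infty$ gives the spaces of [17], and $q=1$ gives those of [5]. The space $\mathcal H(h)$ satisfies S1 and S2, and it depends only on $h$ at the values taken by $d$. Put
$$h^*(t)=h(\max\{1,t/2\}),\qquad \varepsilon=(2np)^{-2}.$$

**Lemma 4.** *Let $g$ and $h$ be nonincreasing. The following hold for every $\nu$.*

*(a) If $b\ge2$ and $g\le\max\{bh,\varepsilon\}$ at the values of $d$, then $R_n(\mathcal H(g),\nu)\le Cb^2R_n(\mathcal H(h),\nu)$.*

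*(b) If $d(i,j)=|i-j|$, then $R_n(\mathcal H(h^*),\nu)\le CR_n(\mathcal H(h),\nu)$.*

**Corollary 2.** *There is an estimator based on $n_+$ observations, not depending on $h$, such that for every nonincreasing $h$,*
$$\sup_{\Sigma\in\mathcal H(h)}\mathbb E\sup_\nu\frac{\nu^2(\widehat\Sigma-\Sigma)}{R_n(\mathcal H(h^*),\nu)}\le C_a.$$
*One may replace $h^*$ by $h$ in each of three cases: (i) $d(i,j)=|i-j|$; (ii) $d$ takes at most $a\log p$ values; (iii) $h^*\le ah$.*

**Proof.** We may assume $h\le p$, since larger values impose no constraint. Form a grid from the powers of two in $[1,p^a]$, adding the values of $d$ in case (ii). Let $t^-$ be the largest grid point not exceeding $t$. Let $\bar h(t)$ be the least number $2^j\varepsilon$, $j=0,1,\dots$, that is at least $h(t^-)$.

There are at most $C_a\log p$ grid points and $C_a\log p$ possible values. A nonincreasing sequence with $G$ terms and $V$ possible values can be chosen in at most $2^{G+V}$ ways. So at most $p^{C_a}$ functions $\bar h$ occur, and we apply (3) to the spaces $\mathcal H(\bar h)$.

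At the values of $d$ we have $h\le\bar h\le\max\{2h^*,\varepsilon\}$, so Lemma 4(a) gives the main assertion. Case (i) follows from Lemma 4(b). In cases (ii) and (iii), $\bar h\le\max\{2ah,\varepsilon\}$ at the values of $d$, and Lemma 4(a) applies directly. □

Case (i) addresses the question of [17] in its original setting, with no integrability, regularity or ultra-high dimension condition. Case (ii) covers all decay functions on networks of logarithmic diameter. Case (iii) covers polynomial decay with bounded exponent on every connected graph.

**Remark 3.** If all values of $d$ are used as the grid, then $\log K\le C_a\log^2p$. By (2) and Lemma 4(a), the dilation can then be removed for every $d$ and $h$, at the cost of adding $\nu^2(Z)\log^2p/n$ to the benchmark. Under the spectral norm this term is $\log^2p/n$. Under the Frobenius norm it is absorbed by $R_n$, by Lemma 1.

### 3.3. Limits of the two phenomena

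**Theorem 3.** *Let $\log p\le n\le p$, and allow estimators to use $3n$ observations.*

*(a) Let $K\ge2$ and $\log K\le\min\{n,p/20\}$. There are $K$ spaces satisfying S1 and S2 such that every estimator has*
$$\max_k\sup_{\Sigma\in\mathcal F_k}\frac{\mathbb E\|\widehat\Sigma-\Sigma\|_2^2}{R_n(\mathcal F_k,\|\cdot\|_2)}\ge c\,\frac{\log K}{\log p}.$$

*(b) Let $\alpha>0$ and $p\ge p_0(\alpha)$. If $\nu$ ranges over all norms on $\mathbb R^{p\times p}$, every estimator has*
$$\sup_\nu\sup_{\Sigma\in\mathcal F_\alpha}\frac{\mathbb E\,\nu^2(\widehat\Sigma-\Sigma)}{R_n(\mathcal F_\alpha,\nu)}\ge c_\alpha\,p^{1/(2\alpha+2)}.$$

## 4. Discussion

The conflict between the spectral and Frobenius bandwidths in [10] is a limitation of tapering with a single bandwidth. Under S1 and S2, with a small validation sample, all unitarily invariant norms can be served at once. Theorem 1 also explains why high dimension helps adaptation, as observed in [17]. Estimating $p$ variances already costs $\log p/n$, and that is enough to pay for a choice among polynomially many procedures.

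Three restrictions remain. First, the benchmark in Theorem 1 uses slightly fewer observations than the estimator. A general bound on $R_n/R_{3n}$ would close this gap. Second, the construction calls nearly minimax estimators for each space and norm, so it is efficient only when those are. Third, the proofs use Gaussianity, most essentially in Lemma 3.

## Appendix. Proofs

Write $\langle A,B\rangle=\operatorname{tr}(A^TB)$. We use the representation of unitarily invariant norms by symmetric gauge functions. We also use Ky Fan's dominance theorem: if $\|A\|_{(m)}\le\|B\|_{(m)}$ for all $m$, then $\nu(A)\le\nu(B)$ for all $\nu$. Both are in [3, Chapter IV]. Estimators may be taken symmetric and nonrandomized, by convexity. Optimizers over compact sets are chosen measurably.

Three standard facts are needed. First, let $S=n^{-1}\sum_{i\le n}X_iX_i^T$, with $\Sigma\in\mathcal C$. For a fixed symmetric $T$,
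$$\mathbb P\Big\{|\langle T,S-\Sigma\rangle|>2\|T\|_F\sqrt{u/n}+2\|T\|_2\,u/n\Big\}\le2e^{-u}. \tag{6}$$
This follows as in [13, Lemma 1], after diagonalizing $\Sigma^{1/2}T\Sigma^{1/2}$, from the bound $\log\mathbb Ee^{x(g^2-1)}\le x^2/(1-2|x|)$ for $g\sim N(0,1)$ and $|x|<1/2$. Also $\operatorname{var}\langle T,S\rangle\le2\|T\|_F^2/n$.

Second, let $\lambda_i$ be the eigenvalues of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$, and suppose all $\lambda_i^2\le1/2$. The laws $P_1,P_0$ of $n$ observations satisfy
$$1+\chi^2(P_1\|P_0)=\prod_i(1-\lambda_i^2)^{-n/2}\le\exp\Big(n\sum_i\lambda_i^2\Big). \tag{7}$$

Third, we have a *testing bound*. If $K\ge2$ and $\chi^2(P_k\|P_0)\le K/8$ for $k=1,\dots,K$, then every test among $P_1,\dots,P_K$ has average error probability at least $1/8$. Indeed, for decision regions $E_k$, Cauchy–Schwarz gives
$$\frac1K\sum_kP_k(E_k)\le\frac1K\sum_k\Big\{P_0(E_k)+\sqrt{KP_0(E_k)/8}\Big\}\le\frac12+\frac1{\sqrt8}<\frac78.$$
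Randomized tests are covered by adjoining their randomness to the sample.

**Proof of Lemma 1.** Put $m=\lfloor\sqrt p\rfloor$ and $\theta=\{\log(m+1)/(8n)\}^{1/2}$, so that $\theta^2\le1/8$. Take $m$ disjoint blocks of $m$ coordinates. Start from $I/2$. Independently in each block, choose uniformly among $m+1$ patterns: change nothing, or raise one diagonal entry to $(1+\theta)/2$. By S2, this prior is supported on $\mathcal F$.

Given $\widehat\Sigma$, decode each block by the pattern nearest to its estimated diagonal in the maximum norm. By (7), each pattern has $\chi^2$-divergence at most $(m+1)^{1/8}-1\le(m+1)/8$ from the unchanged one. The data outside a block are independent of that block's pattern and data. By the testing bound, the number $H$ of wrongly decoded blocks satisfies $\mathbb EH\ge m/8$.

Each wrongly decoded block has a diagonal error of size at least $\theta/4$. Passing to the diagonal does not increase $\nu$, because it is an average of conjugations by diagonal sign matrices. Ky Fan dominance then gives
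$$\nu(\widehat\Sigma-\Sigma)\ge\frac\theta4\cdot\frac Hm\,\nu(P).$$
Taking expectations and using $m+1>\sqrt p$ proves the first inequality.

For every $j$, $\|Z\|_{(j)}\le\min\{j,2\sqrt p\}\le4\min\{j,m\}$, so $\nu(Z)\le4\nu(P)$. Finally, $\nu(I)\le\sqrt p\,\nu(Z)$. □

**Proof of Lemma 2.** For weights $1=w_1\ge\dots\ge w_p\ge0$, with $w_i=0$ for $i>p$, put $W(m)=\sum_{i\le m}w_i$. Define the unitarily invariant norm
$$\Lambda_w(M)=\sum_iw_is_i(M)=\sum_{m=1}^pW(m)\{s_m(M)-s_{m+1}(M)\}.$$
Let $J=\lceil\log_2p\rceil$, and call $(\lfloor\log_2W(2^j)\rfloor)_{0\le j\le J}$ the type of $w$. Since $W(m)\le W(2m)\le2W(m)$, a type starts at $0$ and has increments in $\{0,1\}$. So there are at most $2^J<2p$ types. Let $\mathcal N$ contain one norm $\Lambda_v$ of each type that occurs.

Suppose $w$ and $v$ have the same type, with partial sums $W$ and $V$. For $2^j\le m<2^{j+1}$,
$$W(m)\le2W(2^j)\le4V(2^j)\le4V(m).$$
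By symmetry, $\Lambda_v/4\le\Lambda_w\le4\Lambda_v$.

Now fix $\nu$ and $M\ne0$; the case $M=0$ is trivial. Duality for symmetric gauge functions gives $\beta>0$ and $w$ such that $\beta\Lambda_w\le\nu$, with equality at $M$. Take the representative $\Lambda_v$ of the type of $w$, and put $b=\beta/4$. □

**Proof of Lemma 3.** Choose an estimator $\widetilde\Sigma$ with maximum risk at most $r^2$ over $\mathcal F$. Let $\mathbf X$ be the $n\times p$ data matrix, and let $\xi_1,\xi_2,\dots$ be independent $n\times p$ standard Gaussian matrices. Define
$$A_l=2\widetilde\Sigma\big((\mathbf X+\xi_l)/\sqrt2\big)-I.$$
The rows of $(\mathbf X+\xi_l)/\sqrt2$ are independent Gaussian vectors with covariance $(\Sigma+I)/2\in\mathcal F$. Hence $\mathbb E\nu^2(A_l-\Sigma)\le4r^2$, and $\nu(A_l-\Sigma)\le3r$ with probability at least $1/2$. This event has the form $\{\mathbf X+\xi_l\in E\}$ for a fixed set $E$ depending on $\Sigma$.

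Write $\mathbf X=G\Sigma^{1/2}$ with $G$ standard Gaussian, and put
$$g(G)=\mathbb P\{G\Sigma^{1/2}+\xi_1\in E\mid G\}.$$
The function $g$ is continuous and $\mathbb Eg\ge1/2$. So the closed set $D=\{g\ge1/4\}$ has Gaussian measure at least $1/3$.

Cauchy–Schwarz, applied to the likelihood ratio of two Gaussian shifts, gives
$$g(G')^2\le g(G)\exp\big(\|(G-G')\Sigma^{1/2}\|_F^2\big)\le g(G)\exp\big(\|G-G'\|_F^2\big).$$
Therefore $g(G)\ge\frac1{16}\exp\{-\operatorname{dist}(G,D)^2\}$, with distance measured in the Frobenius norm.

The Gaussian concentration inequality of [15] states that $\mathbb E\exp\{\operatorname{dist}(G,D)^2/4\}\le1/\mathbb P(G\in D)$. So with probability at least $1-\delta$ we have $\operatorname{dist}(G,D)^2\le4\log(3/\delta)$, and then $g(G)\ge(\delta/6)^4$.

Given $G$, the candidates are independent. For such a $G$, all $\lceil6^4\delta^{-5}\rceil$ of them fail with probability at most $e^{-1/\delta}\le\delta$. □

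**Proof of Theorem 2.** Add the candidate $A_0=0$. Let $S$ and $S'$ be the sample covariance matrices of the two halves of the data. Put $J=\lceil\log_2p\rceil$, so that $J+1\le p$ and $2^J<2p$.

For $0\le j\le J$, write $|M|_j=\|M\|_{(2^j)}$ and define
$$\mathcal T_j=\Big\{T=T^T:\ \|T\|_2\le1,\ \sum_is_i(T)\le2^j\Big\}.$$
This set is compact and convex, and $|M|_j=\max_{T\in\mathcal T_j}\langle T,M\rangle$ for symmetric $M$. Put
$$e_j=2\sqrt{2^ju/n}+2u/n,\qquad\rho_j=\min_{0\le l\le L}|A_l-\Sigma|_j.$$
Both sequences are nondecreasing and at most double at each step. Also $\rho_0\le1$ and $e_0\ge2/\sqrt n$. Since $\|T\|_F^2\le2^j$ on $\mathcal T_j$, (6) gives, for fixed $T\in\mathcal T_j$,
$$\mathbb P\{|\langle T,S-\Sigma\rangle|>e_j\}\le2e^{-u}, \tag{8}$$
and likewise for $S'$.

*Part I. One candidate for each $j$.* For all $j,l,l'$, choose $T_{jll'}\in\mathcal T_j$ with $\langle T_{jll'},A_l-A_{l'}\rangle=|A_l-A_{l'}|_j$. Let $B_j$ be a candidate that minimizes
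$$F_j(A)=\max_{l,l'}|\langle T_{jll'},A-S\rangle|.$$
By (8), outside an event of probability at most $8pL^2e^{-u}$, we have $F_j(\Sigma)\le e_j$ for all $j$. If the candidate $A$ attains $\rho_j$, then
$$|B_j-A|_j\le F_j(B_j)+F_j(A)\le2F_j(A)\le2(\rho_j+e_j).$$
Consequently,
$$|B_j-\Sigma|_j\le3\rho_j+2e_j\quad\text{for all }j. \tag{9}$$

*Part II. Merging the selected candidates.* Condition on $S$, so that the $B_j$ are fixed. A *profile* is a vector $r=(r_0,\dots,r_J)$ with $r_j=2^{k_j}e_0$, where the integers $k_j$ satisfy
$$0\le k_0\le\lceil\log_2(4+3/e_0)\rceil,\qquad k_{j+1}-k_j\in\{0,1\}.$$
There are at most $8np$ profiles, and the coordinatewise minimum of two profiles is a profile.

Call $r$ *feasible* if some $M\in\mathcal C$ satisfies $|M-B_j|_j\le r_j$ for all $j$. If $r$ is infeasible, then
$$0<\min_{M\in\mathcal C}\max_j\{|M-B_j|_j-r_j\}=\min_{M\in\mathcal C}\max_{\lambda,U}\sum_j\{\langle U_j,M-B_j\rangle-\lambda_jr_j\},$$
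where $\lambda$ is a probability vector and $U_j\in\lambda_j\mathcal T_j$. The pairs $(\lambda,U)$ form a compact convex set, and the objective is affine in each argument. By the minimax theorem, one pair makes the sum positive for all $M\in\mathcal C$. Writing $U_j=\lambda_jT_{r,j}$ with $T_{r,j}\in\mathcal T_j$, we obtain
$$\max_j\{\langle T_{r,j},M-B_j\rangle-r_j\}>0\quad\text{for every }M\in\mathcal C. \tag{10}$$

The matrices $T_{r,j}$ do not depend on $S'$. By (8), outside an event of probability at most $16np^2e^{-u}$,
$$|\langle T_{r,j},S'-\Sigma\rangle|\le e_j\quad\text{for all }j\text{ and all infeasible }r. \tag{11}$$

Call a profile $r$ *accepted* if
$$r_j\ge\langle T_{r',j},S'-B_j\rangle+e_j\quad\text{for all }j\text{ and all infeasible }r'.$$
Accepted profiles are closed under minima. So if any exists, there is a least one, $\hat r$. If $\hat r$ exists and is feasible, let $\widehat\Sigma\in\mathcal C$ satisfy $|\widehat\Sigma-B_j|_j\le\hat r_j$ for all $j$. Otherwise put $\widehat\Sigma=0$.

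*Part III. The error bound.* With probability at least $1-\delta$, both (9) and (11) hold. Assume that they do.

Put $b_j=3\rho_j+4e_j$, and round $b_j$ up to the nearest number $r_j^*$ of the form $2^ke_0$. Since $b_j\le b_{j+1}\le2b_j$ and $4e_0\le b_0\le3+4e_0$, the vector $r^*$ is a profile. It is accepted, because
$$\langle T_{r',j},S'-B_j\rangle+e_j\le|\Sigma-B_j|_j+2e_j\le b_j.$$
Thus $\hat r$ exists and $\hat r_j\le2b_j$.

Suppose $\hat r$ were infeasible. Taking $M=\Sigma$ in (10) and using (11), we would find $j$ with
$$\hat r_j<\langle T_{\hat r,j},\Sigma-B_j\rangle\le\langle T_{\hat r,j},S'-B_j\rangle+e_j.$$
This contradicts acceptance. So $\hat r$ is feasible, and
$$|\widehat\Sigma-\Sigma|_j\le\hat r_j+|B_j-\Sigma|_j\le9\rho_j+10e_j.$$

Given $m\le p$, choose $j$ with $m\le2^j<2m$. If $u/n\le m$, then for every $l$,
$$\|\widehat\Sigma-\Sigma\|_{(m)}\le18\|A_l-\Sigma\|_{(m)}+50\sqrt{mu/n}.$$
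If $u/n>m$, the same inequality holds because its left side is at most $m$.

Since $\sqrt m\le\|Z\|_{(m)}$, the right side is at most the $m$th Ky Fan norm of the diagonal matrix $18\operatorname{diag}(s_i(A_l-\Sigma))+50\sqrt{u/n}\,Z$. Ky Fan dominance and the triangle inequality give (4). □

**Proof of Lemma 4.** Write $R=R_n(\mathcal H(h),\nu)$, which is positive by Lemma 1. Choose an estimator with maximum risk at most $2R$, and replace it by a $\nu$-nearest point of $\mathcal C$. The result $\widetilde\Sigma$ is $\mathcal C$-valued and has maximum risk at most $8R$ over $\mathcal H(h)$.

(a) Let $\Sigma\in\mathcal H(g)$. Obtain $\Sigma^\circ$ by setting to zero the off-diagonal entries with $bh(d(i,j))<\varepsilon$. Each has modulus at most $\varepsilon$. Put
$$\Sigma_1=\Sigma/b+I/4,\qquad\Sigma_2=\Sigma^\circ/b+I/4.$$
The spectrum of $\Sigma_1$ lies in $[1/4,3/4]$, and $\|\Sigma_1-\Sigma_2\|_F\le p\varepsilon/2\le1/16$. So $\Sigma_2\in\mathcal C$, and by construction $\Sigma_2\in\mathcal H(h)$.

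By (7), the laws of $n$ observations under $\Sigma_1$ and $\Sigma_2$ are within total variation distance $C\sqrt n\,p\varepsilon\le C/(np)$. Scaling the data and adding independent noise produces observations with covariance $\Sigma_1$. Applied to these, $\widetilde\Sigma$ satisfies
$$\mathbb E\,\nu^2(\widetilde\Sigma-\Sigma_1)\le16R+C\nu^2(I)/(np)\le CR,$$
by Lemma 1. The estimator $b(\widetilde\Sigma-I/4)$ proves the claim.

(b) Let $\Sigma\in\mathcal H(h^*)$. List the union of two residue classes modulo $6$ as $i_1<i_2<\cdots$. For $s\ge2$,
$$i_{k+s}-i_k\ge6\lfloor s/2\rfloor\ge2s.$$
Since $h^*(2s)=h(s)$ and $h^*(1)=h(1)$, the principal submatrix on these indices, padded with zeros, belongs to $\mathcal H(h)$. It can therefore be estimated with risk at most $8R$.

The residue classes divide $\Sigma$ into at most $36$ blocks, each contained in one such submatrix. Passing to a submatrix does not increase $\nu$. Assembling the block estimates gives risk at most $36^2\cdot8R$. □

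**Proof of Theorem 3.** (a) By Hoeffding's inequality, two independent uniform vectors in $\{\pm p^{-1/2}\}^p$ have inner product exceeding $1/2$ in modulus with probability at most $2e^{-p/8}$. Since $K^2e^{-p/8}<1$, there are such vectors $v_1,\dots,v_K$ with $|v_k^Tv_l|\le1/2$ for $k\ne l$.

Put $U_k=v_kv_k^T-I/p$, which has zero diagonal, and define
$$\mathcal F_k=\{D+\theta U_k:\ D\text{ diagonal},\ \theta\in\mathbb R\}\cap\mathcal C.$$
These spaces satisfy S1 and S2. We have $\|U_k\|_2\le1$ and $\|U_k\|_F^2=1-1/p$. By (6), the estimator
$$\operatorname{diag}(S)+\langle U_k,S\rangle U_k/\|U_k\|_F^2$$
shows that $R_n(\mathcal F_k,\|\cdot\|_2)\le C\log p/n$.

Now let $\theta=\{\log K/(24n)\}^{1/2}$ and $\Sigma_k=(I+\theta v_kv_k^T)/2\in\mathcal F_k$. These matrices are at least $\theta/4$ apart in spectral norm. By (7), the law of $3n$ observations under $\Sigma_k$ has $\chi^2$-divergence at most $K^{1/8}-1\le K/8$ from the law under $I/2$. The testing bound shows that the risk is at least $\theta^2/512$ at some $\Sigma_k$, which proves (a).

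(b) Let $Q$ be the left side, and assume it is finite. For $\|T\|_F=1$, consider the norms $|\langle T,\cdot\rangle|+\eta\|\cdot\|_F$. Bound their minimax risks by the risk of $S$, and let $\eta\downarrow0$. This gives $\mathbb E\langle T,\widehat\Sigma-\Sigma\rangle^2\le2Q/n$ for every $T$ and every $\Sigma\in\mathcal F_\alpha$. Hence
$$\|\mathbb E\widehat\Sigma-\Sigma\|_F^2\le2Q/n. \tag{12}$$
Put $\gamma=1/(2\alpha+2)$. Banding $S$ at $\lceil n^\gamma\rceil$ has Frobenius risk at most $C_\alpha pn^{\gamma-1}$. Therefore
$$\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\le C_\alpha Qp\,n^{\gamma-1}. \tag{13}$$

Let $k=\lceil(np)^\gamma\rceil$, which is less than $p$ for large $p$, and let $b=k^{-\alpha-1}/8$. There are $D\ge pk/2$ pairs $e=(i,j)$ with $0<j-i\le k$. For $\omega\in\{\pm1\}^D$, let $\Sigma_\omega$ be the symmetric matrix with diagonal $1/2$, entry $b\omega_e$ at each such pair, and zeros elsewhere. Its spectrum lies in $[1/4,3/4]$, and it belongs to $\mathcal F_\alpha$.

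Let $\omega^e$ be $\omega$ with coordinate $e$ flipped. Since $nb^2\le1/(64p)$, (7) bounds the $\chi^2$-divergence between the corresponding laws of $3n$ observations by $Cnb^2$. Let $\beta_e(\omega)$ and $v_e(\omega)$ be the bias and variance of entry $e$ of $\widehat\Sigma$ under $\Sigma_\omega$. By Cauchy–Schwarz,
$$2b\le|\beta_e(\omega)|+|\beta_e(\omega^e)|+\{Cnb^2v_e(\omega)\}^{1/2}.$$
Square, sum over $e$, average over $\omega$, and use (12) and (13). This yields
$$Db^2\le C_\alpha Q\,\big(n^{-1}+b^2p\,n^{\gamma}\big).$$
Since $nb^2\ge c_\alpha/p$, the right side is at most $C_\alpha Qb^2pn^\gamma$. Thus $Q\ge c_\alpha kn^{-\gamma}\ge c_\alpha p^\gamma$. □
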